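\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\begin{document}

\title{\bfseries Unbiased Subcritical Noise Can Polarize Hegselmann-Krause Opinion Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nondegenerate zero-mean noise of strength at most half the confidence threshold $\epsilon$ is known to bring the Hegselmann-Krause (HK) model on $[0,1]$ to quasi-consensus. This paper asks whether the same noise can first push identical agents to opposite extremes and hold them there. We prove that it can. Let $\epsilon<1/3$. For a weakly open and dense set of zero-mean noise laws on $[-\epsilon/2,\epsilon/2]$, and for a suitable initial distribution depending on the noise law, two camps move apart and reach the opinions $0$ and $1$ in a time independent of the number $n$ of agents. They then stay there for a time exponential in $n$. All this happens with probability exponentially close to one. The set contains symmetric laws of strength strictly below $\epsilon/2$. The cause is a travelling cluster, whose direction is stored in its own shape. Such polarization is impossible for noise of strength at most $\epsilon/3$ or with a symmetric unimodal density.
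\end{abstract}

\section{Introduction}

Bounded confidence models describe how agreement and disagreement arise among agents who listen only to opinions close to their own. In the Hegselmann-Krause (HK) model \cite{HK}, every agent repeatedly adopts the average of the opinions within distance $\epsilon$ of its own. The range of opinions never grows, and the population freezes in one or several clusters \cite{BHT}.

Noise changes this picture, as simulations \cite{Pineda} and mean-field studies \cite{GPY,WLEC} have shown. For the discrete model on $[0,1]$, Su, Chen and Hong \cite{SCH} proved that nondegenerate zero-mean noise of strength at most $\epsilon/2$ almost surely brings all opinions within $\epsilon$ of each other for good, and that the value $\epsilon/2$ is critical. This quasi-consensus theorem was later extended to the real line \cite{full}, and the waiting time was shown to be integrable in bounded spaces of every dimension \cite{time}. Subcritical noise has therefore been regarded as a remedy for fragmentation, and lasting disagreement has been sought in models with heterogeneous agents \cite{robust,hetero}.

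These results fix the population and let time tend to infinity. They do not say what a large population does in the meantime. One would expect each cluster to perform a slow unbiased random walk until it meets another. Indeed, the known examples of drifting clusters rely on asymmetric confidence intervals \cite{HK}, unequal thresholds \cite{Lorenz}, biased noise \cite{covert} or media agents \cite{ZP}. We ask whether any such ingredient is needed. \emph{Can the noise of \cite{SCH}, unbiased and below the critical strength, drive identical agents apart?}

The main contribution of this paper is an affirmative answer. Take any zero-mean noise of strength less than $\epsilon/2$, and mix in, with arbitrarily small probability, certain symmetric jumps of size just below $\epsilon/2$. We show that the model then has a travelling cluster, which runs to the left or to the right according to its initial shape, and we compute its speed to leading order. When $\epsilon<1/3$, two suitably prepared clusters run to opposite endpoints and remain there for a time exponential in $n$. The noise laws for which we prove this form an open and dense set. It is well known that normalized averaging need not conserve the mean \cite{MT}, and that non-reciprocal interactions can produce travelling states in other systems \cite{Fruchart}. To our knowledge, however, neither sustained drift nor a superpolynomial lower bound on the quasi-consensus time was known for the model of \cite{SCH} with zero-mean noise.

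Section \ref{model} recalls the model, and Section \ref{main} states the main result. Sections \ref{suff} and \ref{nec} give a sufficient and a necessary condition for polarization. Section \ref{example} shows that on the real line plain two-point noise can already delay quasi-consensus exponentially. Section \ref{concl} concludes, and the Appendix proves the key lemma.

\section{HK Models}\label{model}

Let $\mathcal V=\{1,\dots,n\}$, and let $x_i(t)\in[0,1]$ be the opinion of agent $i$. Its neighbor set and its local average are
\[
\mathcal N_i(t)=\{j:|x_j(t)-x_i(t)|\le\epsilon\},\qquad
y_i(t)=\frac1{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}x_j(t).
\]
Local averaging preserves order: $x_i(t)\le x_j(t)$ implies $y_i(t)\le y_j(t)$ \cite{BHT}. The noisy model of \cite{SCH} is
\begin{equation}\label{HK}
x_i(t+1)=\Pi\bigl(y_i(t)+\xi_i(t+1)\bigr),
\end{equation}
where $\Pi$ is the projection onto the opinion interval. The noises $\xi_i(t)$ are i.i.d.\ with law $\nu$ and independent of $x(0)$.

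Let $\mathcal M$ be the set of zero-mean laws on $[-\epsilon/2,\epsilon/2]$, with the topology of weak convergence. The \emph{strength} of $\nu$ is the least $\delta$ with $\nu([-\delta,\delta])=1$. Put
\[
d_{\mathcal V}(t)=\max_{i,j}|x_i(t)-x_j(t)|,\qquad T=\min\{t:d_{\mathcal V}(t)\le\epsilon\}.
\]
For nondegenerate $\nu\in\mathcal M$, it is proved in \cite{SCH} that $T<\infty$ a.s.\ and that $d_{\mathcal V}(t)\le\epsilon$ for all $t\ge T$. That proof also gives $ET\le e^{Cn}$ with $C=C(\nu,\epsilon)$.

\section{Polarization Below the Critical Noise}\label{main}

We use a strong notion of polarization, which forces $d_{\mathcal V}(t)=1$.

\begin{defn}
(i) A state is \emph{polarized} if the agents split into two camps as follows. Each camp has at least $n/3$ members, and no agent has a neighbor in the other camp. One camp lies in $[0,1.1\epsilon]$ and contains the opinion $0$. The other lies in $[1-1.1\epsilon,1]$ and contains the opinion $1$.

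(ii) The noise law $\nu$ \emph{polarizes} a law $\mu$ on $[0,1]$ if there are constants $t_0,\gamma>0$ such that, for all large $n$ and i.i.d.\ initial opinions of law $\mu$,
\[
P\{x(t)\text{ is polarized for all }t_0\le t\le e^{\gamma n}\}\ge1-e^{-\gamma n}.
\]
\end{defn}

\begin{thm}\label{mainthm}
Let $\epsilon\in(0,1/3)$.

(i) There is an open set $\mathcal G\subset\mathcal M$ such that each $\nu\in\mathcal G$ polarizes some law $\mu$ supported within distance $2\epsilon$ of $1/2$.

(ii) This set is dense in $\mathcal M$, and its symmetric members are dense among the symmetric laws. Moreover, every $\nu_0\in\mathcal M$ of strength less than $\epsilon/2$ is a limit in total variation of laws in $\mathcal G$ that have strength less than $\epsilon/2$ and are symmetric if $\nu_0$ is.

(iii) A nondegenerate $\nu\in\mathcal M$ that has strength at most $\epsilon/3$, or a symmetric unimodal density, polarizes no law.
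\end{thm}

\begin{proof}
Parts (i) and (ii) follow from Theorem \ref{suffthm} and Lemma \ref{dense} below. Part (iii) follows from Theorem \ref{necthm} and Markov's inequality.
\end{proof}

\begin{rem}
In (i), $\log T$ is of exact order $n$ with probability tending to one. Thus the exponential bound that comes from \cite{SCH} has the right form for an open dense set of noise laws.
\end{rem}

\begin{rem}
The initial law $\mu$ is explicit and independent of $n$, but it is adapted to $\nu$. We do not claim polarization from arbitrary initial data. Also, each law in $\mathcal G$ puts some mass near $\pm\epsilon/2$, although this mass may be arbitrarily small.
\end{rem}

Theorem \ref{mainthm} bears on the proposal in \cite{SCH} to reduce disagreement by injecting noise. Checking that the noise is symmetric, subcritical and of small variance does not make such an intervention safe. A noise with all three properties can move two moderate camps to the extremes.

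\section{A Sufficient Condition for Polarization}\label{suff}

In this section and in the Appendix we multiply all opinions by $2/\epsilon$. The confidence threshold becomes $2$, the noise lies in $[-1,1]$, and the opinion interval is $[0,L]$ with $L=2/\epsilon$.

Fix $r\in(0,1)$ and a small $q>0$. Set $(p_1,p_2,p_3)=(1,2,1)$ and
\[
J_a=\Bigl(1-\bigl(a+\tfrac38\bigr)q^2,\ 1-\bigl(a+\tfrac18\bigr)q^2\Bigr),\qquad a=1,2,3.
\]
Let $\mathcal G(r,q)$ consist of the laws $\nu\in\mathcal M$ such that
\begin{equation}\label{class}
\nu((-r,r))>1-8q-q^2,\qquad \nu(J_a),\ \nu(-J_a)>p_aq-q^2\quad(a=1,2,3).
\end{equation}
This class is invariant under $\xi\mapsto-\xi$. All constants in $O(\cdot)$ are absolute. Throughout, $q<q_0(r)$, where $q_0(r)$ is the smaller of $(1-r)/10$ and a sufficiently small absolute constant.

\begin{thm}\label{suffthm}
Let $\epsilon\in(0,1/3)$, and let $\mathcal G$ be the union of the classes $\mathcal G(r,q)$ with $r\in(0,1)$, $q<q_0(r)$ and $3+12q\le L/2$. Each $\nu\in\mathcal G$ polarizes a law supported within distance $4$ of $L/2$.
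\end{thm}

We first check that this condition is generic.

\begin{lem}\label{dense}
The set $\mathcal G$ is open and satisfies Theorem \ref{mainthm}(ii).
\end{lem}

\begin{proof}
The measure of an open set is weakly lower semicontinuous, so each $\mathcal G(r,q)$ is open. Let $\nu_0\in\mathcal M$ be supported in $(-r,r)$, and let $\rho_a$ be the uniform law on $J_a\cup(-J_a)$. Then
\[
\nu_q=(1-8q)\nu_0+2q\sum_ap_a\rho_a
\]
belongs to $\mathcal G(r,q)$, has strength less than $1$, and is symmetric if $\nu_0$ is. It tends to $\nu_0$ in total variation as $q\to0$. Finally, every law in $\mathcal M$ is the weak limit of its images under $\xi\mapsto s\xi$ as $s\uparrow1$.
\end{proof}

The idea behind Theorem \ref{suffthm} is as follows. Most agents of a cluster see everyone and share one local average. An agent that makes a large jump to the right loses sight of a few others, mainly those that were already displaced to the left and now jump left. Its own average is therefore displaced to the right. In this way the displacements on each side determine the next displacements on the other side. We have chosen the jumps so that two \emph{different} patterns generate each other.

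To be precise, let $g(s)=\sum_{b<s}p_b$, so that $g(s)=0$ for $s\le1$, $g(2)=1$, $g(3)=3$ and $g(4)=4$. The two patterns are
\[
Y=(5,1,0),\qquad Z=(4,3,1),
\]
and direct substitution gives
\begin{equation}\label{cycle}
\sum_kp_k\,g(Z_k-a)=Y_a,\qquad \sum_kp_k\,g(Y_k-a)=Z_a\qquad(a=1,2,3).
\end{equation}
The patterns pull the cluster with unequal force. With $\Phi(W)=\sum_{k,a}p_kp_a\,g(W_k-a)^2$,
\begin{equation}\label{force}
\Phi(Y)-\Phi(Z)=(16+18+1)-(9+2+2)=22.
\end{equation}

Let $u$ be drawn from seven alternatives: $0$ with probability $1-8q$, and $Y_aq^2$ and $-Z_aq^2$ with probability $p_aq$ each, for $a=1,2,3$. Let $\mu_c^\pm$ be the law of $c\pm u+\xi$, where $\xi\sim\nu$ is independent of $u$. This is a slight perturbation of the profile $c+\xi$ of a group in quasi-consensus.

\begin{thm}\label{travel}
Let $q<q_0(r)$, $\nu\in\mathcal G(r,q)$ and $1+6q\le c\le L-1-6q$. Run (\ref{HK}) with $m$ agents whose initial opinions are i.i.d.\ of law $\mu_c^+$, and let $c_t$ be their mean opinion. For every integer $N\ge0$, with probability at least $1-200(N+1)e^{-q^{10}m/2}$, the following hold for all $0\le t\le N$.

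(a) $c_t\ge c-q/2$, and $|x_i(t)-c_t|\le1+5q$ for all $i$.

(b) If $t<N$ and $L-c_t\ge1+5q$, then $c_{t+1}-c_t=22q^4+O(q^{9/2})$.

(c) If $t\ge L/q^4$, then $L-c_t\le1+4q$ and $\max_ix_i(t)=L$.

\noindent The mirror images of these statements hold for $\mu^-_{L-c}$, with the same $\nu$.
\end{thm}

The proof rests on a shape that the dynamics reproduces. Write $[S]=|S|/m$ for a set $S$ of agents, and use a bar for an average over all agents.

\begin{defn}
Let $y\in\mathbb R^m$ and $u_i=y_i-c$. The vector $y$ is \emph{tilted} about $c$ if:
\begin{itemize}
\item[(A1)] $|u_i|\le4q+q^{3/2}$ for all $i$;
\item[(A2)] there are disjoint sets $S_0,S_a^+,S_a^-$ ($a=1,2,3$) with $[S_0]\ge1-8q-20q^2$ and $[S_a^\pm]\ge p_aq-20q^2$, such that
\[
u_i=0\text{ on }S_0,\quad |u_i-Y_aq^2|\le\tfrac{q^2}4\text{ on }S_a^+,\quad |u_i+Z_aq^2|\le\tfrac{q^2}4\text{ on }S_a^-.
\]
\end{itemize}
It is \emph{travelling} about $c$ if in addition:
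\begin{itemize}
\item[(A3)] there are disjoint sets $H_1,H_2$ with $[H_b]\ge p_bq^2-q^{5/2}$ and $u_i\ge(5-b)q-q^{3/2}$ on $H_b$;
\item[(A4)] $|\bar u-22q^4|\le q^{9/2}$.
\end{itemize}
\end{defn}

Let $R$ be the complement of the seven sets in (A2). Then
\[
[R]\le140q^2,\qquad [S_0]=1-8q+O(q^2),\qquad [S_a^\pm]=p_aq+O(q^2),
\]
and $H_1,H_2\subset R$. If $y$ is only tilted, take $H_1=H_2=\emptyset$. The seven sets, $H_1$, $H_2$ and the rest of $R$ divide the agents into ten \emph{classes}.

We also divide noise values into eight \emph{types}: \emph{small} (in $(-r,r)$), $+a$ (in $J_a$), $-a$ (in $-J_a$), and \emph{stray} (all others). By (\ref{class}), each type $\pm a$ has probability $p_aq+O(q^2)$, and the stray type has probability less than $7q^2$. Call a noise vector $\xi$ \emph{typical} if $|\bar\xi|\le q^5$ and, for each class $S$ and type $I$,
\[
\bigl|\,[\{i\in S:\xi_i\in I\}]-[S]\,\nu(I)\,\bigr|\le q^5.
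\]
Given the classes, Hoeffding's inequality \cite{Hoeffding} applied to these $81$ conditions yields
\begin{equation}\label{typical}
P\{\xi\text{ is not typical}\}\le162\,e^{-q^{10}m/2}.
\end{equation}

The next lemma is the key step. Its proof is in the Appendix.

\begin{lem}\label{key}
Let $y$ be tilted about $c$, where $c\ge1+5q$ and $L-c\ge1+q/2$, and let $\xi$ be typical. Put $x_i=\Pi(y_i+\xi_i)$ and $c'=\bar x$, and let $y'$ be the vector of local averages of $x$. Then $c'=c+O(q^3)$, $|x_i-c'|\le1+5q$ for all $i$, and $y'$ is travelling about $c'$.
\end{lem}

The boundary stops the cluster before it can damage this shape.

\begin{lem}\label{wall}
In Lemma \ref{key}, suppose that $y$ is travelling, and put $D=L-c$. Then $c'-c\le23q^4$, and:

(i) if $D\ge1+5q$, then $c'-c=22q^4+O(q^{9/2})$;

(ii) if $D\ge1+3.98q$, then $c'-c\ge10q^4$;

(iii) if $D\le1+q$, then $c'<c$;

(iv) if $D\le1+3.99q$, then $x_i=L$ for some $i$.
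\end{lem}

\begin{proof}
No opinion is projected at $0$, so (A4) gives
\[
c'-c=\bar u+\bar\xi-\kappa=22q^4-\kappa+O(q^{9/2}),\qquad \kappa=\frac1m\sum_i(u_i+\xi_i-D)_+\ge0.
\]
This proves the upper bound. It also proves (i), where $\kappa=0$.

Since $D\ge1+q/2$, only agents of $R$ whose noise is positive and not small can contribute to $\kappa$. They form a fraction at most $560q^3+O(q^4)$. In case (ii) each has excess at most $0.02q+q^{3/2}$, so $\kappa\le11.2q^4+O(q^{9/2})$.

The agents of $H_1\cup H_2$ of type $+1$, $+2$ or $+3$ form a fraction at least $12q^3-O(q^{7/2})$. In case (iii) each has excess at least $2q-O(q^{3/2})$, so $\kappa\ge24q^4-O(q^{9/2})$.

Finally, by typicality some agent of $H_1$ has type $+1$. For this agent $u_i+\xi_i\ge1+4q-O(q^{3/2})$, which gives (iv).
\end{proof}

\noindent\textbf{Proof of Theorem \ref{travel}.}
Write $x_i(0)=c+u_i+\xi_i(0)$, and group the agents by the alternative drawn for $u_i$. By Hoeffding's inequality, the vector $(c+u_i)$ is tilted about $c$ except with probability at most $14e^{-q^{10}m/2}$. If $\xi(0)$ is also typical, Lemma \ref{key} shows that $y(0)$ is travelling about $c_0=c+O(q^3)$. In particular $c_0\ge c-q/2$, and both $c_0$ and $L-c_0$ are at least $1+5q$.

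Put $D_t=L-c_t$. We claim that, as long as the noise is typical, $y(t)$ is travelling about $c_t$ and
\begin{equation}\label{trap}
1+q/2\le D_t\le\max\{D_0-10q^4t,\ 1+3.99q\}.
\end{equation}
Assume this at time $t$. Then $c_t\ge c_0$, so Lemmas \ref{key} and \ref{wall} apply, and $y(t+1)$ is travelling about $c_{t+1}$.

For the lower bound, if $D_t\le1+q$ then $D_{t+1}>D_t$, and otherwise $D_{t+1}\ge1+q-23q^4$. For the upper bound, if $D_t\ge1+3.98q$ then $D_{t+1}\le D_t-10q^4$, and otherwise $D_{t+1}\le1+3.98q+O(q^3)$. This proves the claim.

Statements (a) and (b) now follow from the two lemmas. If $t\ge L/q^4$, then (\ref{trap}) gives $D_{t-1},D_t\le1+3.99q$, and Lemma \ref{wall}(iv) gives (c).

The classes at each step are determined by the past. Hence (\ref{typical}) and a union bound over $\xi(0),\dots,\xi(N)$ give the stated probability. The last assertion follows from the reflection $x\mapsto L-x$ and the invariance of $\mathcal G(r,q)$. \hfill$\Box$

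\medskip
\noindent\textbf{Proof of Theorem \ref{suffthm}.}
Let $\nu\in\mathcal G(r,q)$. Take $c=L/2+2+6q$, which is at most $L-1-6q$, and put $\mu=\frac12(\mu_c^++\mu_{L-c}^-)$. This law is supported within distance $3+6q+5q^2<4$ of $L/2$.

Assign each agent to the right or left camp according to the component from which its opinion is drawn. Both camps have at least $n/3$ members, except with probability at most $2e^{-n/18}$. Condition on such an assignment, and run each camp in isolation with its own noises.

Apply Theorem \ref{travel} to both camps, with $N=\lfloor e^{\gamma n}\rfloor$ and $\gamma=q^{10}/20$. By (a), up to time $N$ the right camp stays above $L/2+1$ and the left camp stays below $L/2-1$. No agent has a neighbor in the other camp, so the isolated evolutions together coincide with the full system.

By (a) and (c), for $L/q^4\le t\le N$ the right camp lies in $[L-2-9q,L]$ and contains $L$. The left camp lies in $[0,2+9q]$ and contains $0$. As $2+9q\le2.2$, the state is polarized. The probability of failure is at most
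\[
2e^{-n/18}+400(N+1)e^{-q^{10}n/6},
\]
which is less than $e^{-\gamma n}$ for large $n$. \hfill$\Box$

\begin{rem}
In the original units, the travelling cluster has diameter at most $(1+5q)\epsilon$ and speed $(11+O(\sqrt q))\epsilon q^4$. Away from the boundary, the mean of an isolated group of diameter at most $\epsilon$ is a martingale. Thus an arbitrarily small excess over the quasi-consensus diameter can sustain a drift.

The motion is caused by the noise. Without noise, the initial states of Theorem \ref{suffthm} freeze at time $2$, with high probability, in two clusters at $1/2\pm(1+O(q))\epsilon$. This follows from (A1) for $y(0)$.
\end{rem}

\section{A Necessary Condition for Polarization}\label{nec}

We return to the original units. The following polynomial bound, which we do not try to optimize, shows that polarization needs large jumps and cannot come from a symmetric unimodal density.

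\begin{thm}\label{necthm}
Let $\nu\in\mathcal M$ have variance $\sigma^2>0$. Suppose that $\nu$ has strength at most $\epsilon/3$, or a symmetric unimodal density. Then $ET\le1+(1+\epsilon/2)^2n^2/\sigma^2$ for every initial state.
\end{thm}

\begin{proof}
Put $\delta=\epsilon/3$ in the first case and $\delta=\epsilon/2$ in the second. In both cases
\begin{equation}\label{cond}
E\bigl[(\xi-s)\mathbf 1\{\xi-s\ge\delta-\epsilon\}\bigr]\le0\qquad\text{for all }s\ge0.
\end{equation}
Indeed, in the first case the indicator equals one if $s\le\delta$, and $\xi-s<0$ if $s>\delta$. In the second case, with density $f$, the left side is $\int_0^\delta z\,(f(s+z)-f(s-z))\,dz\le0$.

Let $U_t=\max_iy_i(t)$ and $\tau=\min\{t:U_t\le\epsilon-\delta\}$. At time $\tau+1$ all opinions lie in $[0,\epsilon]$, so $T\le\tau+1$. Condition on the past at a time $t<\tau$, and put
\[
z_j=y_j(t)+\xi_j(t+1),\quad A=\{j:z_j\ge U_t+\delta-\epsilon\},\quad W=\frac1{|A|}\sum_{j\in A}(z_j-U_t).
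\]
An agent $j^*$ with $y_{j^*}(t)=U_t$ belongs to $A$ whatever its noise.

Since every $z_j$ is at most $U_t+\delta$, the highest agent at time $t+1$ has all of $A$ as neighbors. Its other neighbors lie no higher than any member of $A$. On $A$ we have $z_j>0$, hence $\Pi(z_j)\le z_j$. By order preservation, $U_{t+1}\le U_t+W\le1+\delta$.

Given $A$, the $z_j$ remain independent, and the law of $z_{j^*}$ is unchanged. Thus (\ref{cond}) gives $EW\le0$, and $EW^2\ge E\operatorname{Var}(W\mid A)\ge\sigma^2/n^2$. It follows that $(1+\delta-U_t)^2$ grows in conditional expectation by at least $\sigma^2/n^2$ at each step before $\tau$. This quantity lies in $[0,(1+\delta)^2]$, so optional stopping gives $E\tau\le(1+\delta)^2n^2/\sigma^2$.
\end{proof}

\section{An Example with Two-Point Noise}\label{example}

An exponential delay of quasi-consensus does not require finely placed jumps or prepared initial data. We show this for the model on the real line \cite{full}, in which $\Pi$ is omitted from (\ref{HK}). The result concerns $T$ only and does not assert polarization.

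\begin{thm}
Consider the model on $\mathbb R$ with noise $\pm\delta$, each sign having probability $1/2$, where $7\epsilon/15<\delta<\epsilon/2$. Let the initial opinions be i.i.d.\ uniform on $[-0.9\epsilon,0.9\epsilon]$. Then there is $\gamma>0$ such that $P\{T>e^{\gamma n}\}\ge1-e^{-\gamma n}$ for all large $n$. Without noise, consensus is reached at time $2$ with probability tending to one.
\end{thm}

\begin{proof}
Rescale so that $\delta=1$ and $\epsilon=2+\eta$ with $0<\eta<1/7$. Fix $\alpha\in(0,1/20)$ small compared with $\eta$ and $1/7-\eta$, and write $[S]=|S|/n$. Call $y$ \emph{split} if its diameter is at most $\epsilon$ and there are sets with $[A]\ge\frac12-\alpha$ and $[B]\ge\frac14-\alpha$ such that all values on one exceed all values on the other by more than $\eta$. If $y(t)$ is split, it is not constant, so $d_{\mathcal V}(t)>\epsilon$.

By the Dvoretzky-Kiefer-Wolfowitz inequality \cite{Massart}, the initial empirical distribution function is within $\alpha$ of the uniform one, except with probability at most $2e^{-2\alpha^2n}$. In that case
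\[
y_i(0)=\tfrac12\operatorname{sgn}(x_i(0))\,(|x_i(0)|-0.1\epsilon)_++O(\alpha).
\]
So $y(0)$ is split, with $A=\{i:x_i(0)\ge0\}$ and $B=\{i:x_i(0)\le-0.45\epsilon\}$. Its diameter is less than $\epsilon$, which also proves the claim without noise.

By a union bound, it remains to show that a split vector $y$ is followed by a split vector $y'$, except with exponentially small probability. By symmetry and translation, assume that $A$ lies above $B$ and that $\bar y=0$. We may take $B$ to consist of the lowest agents, so that $y$ has nonpositive mean on $B$. The gap between $A$ and $B$ gives $\max y\ge\eta/5$ and $\min y\le-\eta/5$, whence $|y_i|\le2+4\eta/5$.

Except with probability at most $12e^{-\alpha^2n/18}$, the sums $\sum_S\xi_i$ and $\sum_S\xi_iy_i$ are at most $\alpha n$ in absolute value for $S=\mathcal V,A,B$. Assume this, and put $\mathcal V_\pm=\{i:\xi_i=\pm1\}$ and $x=y+\xi$. Then $\bar x=O(\alpha)$, and $x$ has mean $\pm1+O(\alpha)$ on $\mathcal V_\pm$.

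Agents with the same sign are neighbors. An agent of $\mathcal V_+$ can miss only agents below it, and an agent of $\mathcal V_-$ only agents above it. Hence $y'_i\ge\bar x$ on $\mathcal V_+$ and $y'_i\le\bar x$ on $\mathcal V_-$. An agent of $\mathcal V_+$ averages over all of $\mathcal V_+$ and a part of $\mathcal V_-$, where $x_j\le1+4\eta/5$. So $y_i'\le1+2\eta/5+O(\alpha)$. Together with the mirror bound, this shows that $y'$ has diameter at most $\epsilon$.

Every $i\in A\cap\mathcal V_+$ misses all of $B\cap\mathcal V_-$. This set has fraction $b\ge\frac18-\alpha$ and mean opinion at most $-1+O(\alpha)$. Missing further agents below the confidence interval only raises the average, so
\[
y'_i\ge\bar x+\frac b{1-b}\bigl(1-O(\alpha)\bigr)\ge\bar x+\frac17-O(\alpha)>\bar x+\eta.
\]
Since $[\mathcal V_-]\ge\frac12-\alpha$ and $[A\cap\mathcal V_+]\ge\frac14-\alpha$, these two sets show that $y'$ is split.
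\end{proof}

\section{Conclusions}\label{concl}

Noise that guarantees eventual quasi-consensus can also produce and maintain extreme disagreement. For $\epsilon<1/3$ and an open dense set of admissible noise laws, we found initial distributions from which two camps travel to the endpoints and stay there for an exponentially long time. Theorem \ref{mainthm} also shows that the infimum of the strengths of polarizing noise laws lies in $[\epsilon/3,\epsilon/2)$, strictly below the critical strength for quasi-consensus. Its exact value remains open, as does the question whether such polarization can arise from uniformly distributed initial opinions.

\appendix
\section{Proof of Lemma \ref{key}}

\emph{Step 1: the new mean.}
No opinion is projected at $0$, because $c\ge1+5q$. Outside $R$ we have $|u_i|\le6q^2<q/2$, so only agents of $R$ can be projected at $L$, and each loses at most $5q$. Also $\bar u=O(q^3)$ by (A1) and (A2). Hence $c'=c+O(q^3)$. Put $v_i=x_i-c'$ and $u_i'=y_i'-c'$. Then $|v_i|\le1+5q$ and $\sum_iv_i=0$.

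\medskip
\emph{Step 2: broken pairs.}
Call an ordered pair $(i,j)$ \emph{broken} if $x_i-x_j>2$. Since $\Pi$ is nondecreasing and $1$-Lipschitz, such a pair satisfies $(u_i-u_j)+(\xi_i-\xi_j)>2$. Together with Step 1, this gives
\begin{equation}\label{broken}
\begin{gathered}
u_i>u_j,\qquad \xi_i>1-10q>r,\qquad \xi_j<-1+10q<-r,\\
v_i=1+O(q),\qquad v_j=-1+O(q).
\end{gathered}
\end{equation}
In particular, neither agent has small noise, and they are not both in $S_0$.

Let $B_i$ be the set of non-neighbors of $i$, and let $M_i=[B_i]$. By (\ref{broken}) and typicality, $M_i=0$ if $\xi_i$ is small, and $M_i\le4q+O(q^2)$ always. As $\sum_jv_j=0$,
\begin{equation}\label{disp}
u_i'=-\frac1{m(1-M_i)}\sum_{j\in B_i}v_j=\operatorname{sgn}(\xi_i)\,M_i\,(1+O(q)).
\end{equation}
This proves (A1) for $y'$.

\medskip
\emph{Step 3: counting non-neighbors.}
Call $(i,j)$ \emph{principal} if one agent is in $S_0$, the other is in some $S_k^\pm$, $i$ has some type $+a$, and $j$ has some type $-b$. Neither agent is projected, and
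\[
\xi_i-\xi_j=2-\theta q^2,\qquad a+b+\tfrac14<\theta<a+b+\tfrac34.
\]
Moreover, $u_i-u_j$ is within $q^2/4$ of $sq^2$ for an integer $s$. Here $s=Y_k$ on $S_k^+\times S_0$, $s=Z_k$ on $S_0\times S_k^-$, and $s\le0$ in the other two cases. Therefore
\begin{equation}\label{rule}
\text{a principal pair is broken if and only if }s>a+b.
\end{equation}

Let $i\in S_0$ have type $+a$. Its non-neighbors lie outside $S_0$ and do not have small noise. Those among them that lie in $R$ or have stray noise form a fraction $O(q^3)$. The agents of $S_k^-$ of type $-b$ form a fraction $p_kp_bq^2+O(q^3)$. So (\ref{rule}) gives $M_i=q^2\sum_kp_kg(Z_k-a)+O(q^3)$. Type $-a$ is treated in the same way, and (\ref{cycle}) yields
\begin{equation}\label{M0}
M_i=\begin{cases}Y_aq^2+O(q^3),& i\in S_0\text{ of type }+a,\\ Z_aq^2+O(q^3),& i\in S_0\text{ of type }-a.\end{cases}
\end{equation}

For any agent, the non-neighbors that lie outside $S_0$ or have stray noise form a fraction $O(q^2)$. The agents of $S_0$ of a given type $\pm b$ form a fraction $p_bq+O(q^2)$. So (\ref{rule}) also gives
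\begin{equation}\label{M1}
M_i=\begin{cases}g(Y_k-a)\,q+O(q^2),& i\in S_k^+\text{ of type }+a,\\ g(Z_k-a)\,q+O(q^2),& i\in S_k^-\text{ of type }-a.\end{cases}
\end{equation}

\medskip
\emph{Step 4: the new classes.}
Let the new $S_0$ consist of all agents with small noise. They have $u_i'=0$ and form a fraction at least $1-8q-q^2-10q^5$.

Let the new $S_a^\pm$ consist of the agents of the old $S_0$ of type $\pm a$. Their fraction is at least
\[
(1-8q-20q^2)(p_aq-q^2)-q^5\ge p_aq-17q^2-O(q^3).
\]
By (\ref{disp}) and (\ref{M0}), their displacements are $Y_aq^2+O(q^3)$ and $-Z_aq^2+O(q^3)$, respectively. This proves (A2).

Let the new $H_b$ consist of the agents of the old $S_1^+$ of type $+b$, for $b=1,2$. Their fraction is $p_bq^2+O(q^3)$. By (\ref{disp}) and (\ref{M1}), they have
\[
u_i'=g(5-b)q+O(q^2)=(5-b)q+O(q^2).
\]
This proves (A3).

\medskip
\emph{Step 5: the drift.}
Sum the exact identity in (\ref{disp}) over all agents, and collect the two terms that belong to each broken pair:
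\[
\overline{u'}=\frac1{m^2}\sum_{(i,j)\text{ broken}}\Delta_{ij},\qquad \Delta_{ij}=-\frac{v_j}{1-M_i}-\frac{v_i}{1-M_j}.
\]
By (\ref{broken}),
\[
\Delta_{ij}=M_i-M_j-(v_i+v_j)+O(q^2)=O(q).
\]

A broken pair that is not principal falls into one of three cases. We bound the share of each case among all $m^2$ pairs, using that neither agent has small noise.
\begin{itemize}
\item Neither agent is in $S_0$. The share is $O(q^2)\cdot O(q^2)$.
\item One agent is in $S_0$ and has stray noise. The other is then outside $S_0$, so the share is $O(q^2)\cdot O(q^2)$.
\item One agent is in $S_0$, and the other is in $R$ or is outside $S_0$ with stray noise. The share is $O(q)\cdot O(q^3)$.
\end{itemize}
These pairs contribute $O(q^5)$ to $\overline{u'}$.

For a principal broken pair, $v_i+v_j=O(q^2)$, and its member in $S_0$ has $M=O(q^2)$ by (\ref{M0}). If $i\in S_k^+$ has type $+a$, then (\ref{M1}) gives $\Delta_{ij}=g(Y_k-a)q+O(q^2)$. By (\ref{rule}), the share of such pairs is $p_kp_a\,g(Y_k-a)q^3+O(q^4)$. Summing over $k$ and $a$, they contribute $\Phi(Y)q^4+O(q^5)$.

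In the same way, the principal broken pairs with $j\in S_k^-$ contribute $-\Phi(Z)q^4+O(q^5)$. By (\ref{rule}) there are no others. Hence (\ref{force}) gives $\overline{u'}=22q^4+O(q^5)$, which proves (A4). \hfill$\Box$

\end{document}
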